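# How Sparse Is the Optimal Ensemble in Linear Programming Boosting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many weak hypotheses receive positive weight when the soft margin boosting linear program is solved exactly on $\ell$ random examples. Linear programming theory allows up to $\ell$. For decision stumps we show that the answer is much smaller. Fix the number of features, and suppose the inputs have a bounded density relative to the product of their marginals. With high probability, for all labelings and all values of the soft margin parameter, every basic optimal solution of value $\beta>0$ uses $O(\sqrt{\ell/\beta})$ stumps. This is tight in both $\ell$ and $\beta$ for three features, whereas two features never need more than $4/\beta+2$ stumps. Random label noise lowers the exponent of $\ell$ from $1/2$ to $1/3$, which is again tight. For trees of depth two the phenomenon disappears: one irrelevant feature can force every optimal ensemble to have size $\Omega(\ell)$.

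**Keywords:** Boosting, Linear Programming, Sparsity, Decision Stumps, Additive Models

## 1. Introduction

LPBoost (Demiriz et al., 2002) constructs a voting classifier by solving a linear program (LP) to optimality. A main argument for the method is that the resulting ensemble is small. The evidence is experimental. Demiriz et al. report optimal ensembles ranging from about 15 stumps on a dataset of 699 points to about 205 stumps on a dataset of 476 points. A recent benchmark also finds LP-based ensembles to be comparatively sparse (Akkerman et al., 2025). We ask how the size of the optimal ensemble grows with the number $\ell$ of examples.

The known guarantee comes from counting constraints at an extreme point, and is linear in $\ell$ (Rätsch et al., 2002; Rosset et al., 2007). General representer theorems give the same order (Boyer et al., 2019; Ongie & Parhi, 2026). Smaller ensembles can approximate the optimal margin (Grønlund et al., 2019), but this does not limit the size of the exact solution.

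The closest results concern other estimators. Isotonic least squares with Gaussian noise has $O(\ell^{1/3})$ pieces on average (Meyer & Woodroofe, 2000). The degrees-of-freedom identity behind that result extends to additive models (Sadhanala & Tibshirani, 2019). Polyanskiy and Wu (2020) show that the nonparametric maximum likelihood estimator of a Gaussian mixture has logarithmically many atoms on subgaussian data. These arguments use Gaussian responses or one-dimensional analytic structure. The boosting LP has binary labels and can be highly degenerate, and our main bound lets an adversary choose the labels after seeing the inputs. We know of no earlier sublinear bound for it.

In Section 2 we recall the LP and settle the case of two features. In Section 3 we prove that a level set of a strictly increasing additive function contains $O(\sqrt\ell)$ of $\ell$ random points, in every fixed dimension. Section 4 derives the upper bounds for stumps, and Section 5 gives the lower bounds. Section 6 treats trees of depth two. Table I collects the results.

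*Table I. Worst-case size of a basic optimal ensemble of value $\beta>0$, up to constant factors, for a fixed number $p$ of features. Regular inputs are defined in Section 4. Lower bounds written without $\beta$ hold with $\beta\ge1/6$.*

| Weak hypotheses and data | Upper bound | Lower bound |
|---|---|---|
| Stumps, $p\le2$, any sample | $1/\beta$ | $1/\beta$ |
| Stumps, $p\ge3$, regular inputs, noisy labels | $(\ell/\beta^2)^{1/3}\,\mathrm{polylog}\,\ell$ | $\ell^{1/3}$ |
| Stumps, $p\ge3$, regular inputs, any labels | $\sqrt{\ell/\beta}$ | $\sqrt{\ell/\beta}$ |
| Stumps, $p\ge3$, any input distribution | $\ell$ | $\ell$ |
| Depth-two trees, $p\ge4$, independent features | $\ell$ | $\ell$ |

## 2. The Boosting LP

### 2.1. Formulation and Optimality Conditions

The training set is $(\mathbf x_1,y_1),\dots,(\mathbf x_\ell,y_\ell)\in\mathbb R^p\times\{-1,1\}$. We write $x_j$ for the $j$th coordinate of a generic point $\mathbf x$. The letters $c$ and $C$ denote positive constants that may change from line to line.

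For a class $H$ of $\pm1$-valued hypotheses and $D=1/(\nu\ell)$ with $0<\nu\le1$, LPBoost solves

$$
\begin{array}{ll}
\max & \rho-D\sum_i\xi_i\\
\text{s.t.} & y_if(\mathbf x_i)+\xi_i\ge\rho,\quad \xi_i\ge0,\\
& f=\sum_h a_hh,\quad \sum_h a_h=1,\quad a_h\ge0 ,
\end{array}\tag{1}
$$

with one column for each labeling of the sample by $H$. The range $\nu<1/\ell$ gives the hard margin LP of Grove and Schuurmans (1998). The dual is

$$
\begin{array}{ll}
\min & \beta\\
\text{s.t.} & \sum_i u_iy_ih(\mathbf x_i)\le\beta\quad(h\in H),\\
& \sum_iu_i=1,\quad 0\le u_i\le D .
\end{array}\tag{2}
$$

From now on $\beta$ denotes the common optimal value, and $\sum_iu_iy_ih(\mathbf x_i)$ is the *edge* of $h$. We assume $\beta>0$ throughout, so that $\rho\ge\beta>0$ at an optimum.

A hypothesis is *active* if $a_h>0$, and the *size* $k$ of a solution is the number of active hypotheses. A point is *tight* if $y_if(\mathbf x_i)=\rho$. By complementarity, active hypotheses have edge $\beta$, and

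$$
u_i=D\ \text{ if } y_if(\mathbf x_i)<\rho,\qquad u_i=0\ \text{ if } y_if(\mathbf x_i)>\rho. \tag{3}
$$

A solution is *basic* if it is a vertex of (1). Simplex-based column generation returns a basic solution, since a restricted master problem is a face of (1).

Until Section 6, $H$ is the class of all stumps. A stump equals $s$ if $x_j>\theta$ and $-s$ otherwise, where $s=\pm1$ is its *orientation*. An ensemble of stumps is an additive function $f=\sum_jf_j(x_j)$.

**Lemma 2.1.** *In a basic optimal solution:*

*(a) the active hypotheses are linearly independent as functions on the tight points;*

*(b) each $f_j$ consists of at most $r=\lfloor1/\beta\rfloor+1$ monotone pieces.*

*Proof.* (a) Suppose $\sum_h\delta_hh$ vanishes on the tight points, where $\delta\neq0$ is supported on the active hypotheses. Put $\sigma=\sum_h\delta_h$ and move $(a,\rho)$ in the direction $(\delta-\sigma a,-\sigma\rho)$, which is nonzero because $\rho>0$. This preserves $\sum a_h=1$ and keeps the tight points tight. The slacks $\xi_i=(\rho-y_if(\mathbf x_i))_+$ therefore change affinely for small steps of either sign, so the solution is not a vertex.

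(b) List the active stumps on feature $j$ by threshold, and let $h,h'$ be consecutive with opposite orientations. Their edges add up to $2\beta$, and $h+h'$ vanishes outside the interval between their thresholds. That interval thus has $u$-weight at least $\beta$. These intervals are disjoint, so the orientation changes at most $1/\beta$ times. ∎

### 2.2. Two Features

Part (a) gives the usual bound $k\le\ell$. With two features it gives much more, for a reason akin to the half-integrality of the vertex packing LP (Nemhauser & Trotter, 1974).

**Theorem 2.1.** *If $p\le2$, every basic optimal solution on every sample has size at most $4/\beta+2$.*

*Proof.* Write $f/\rho=g_1(x_1)+g_2(x_2)$. At a tight point $g_1+g_2=\pm1$, so $g_1\equiv1-g_2\pmod 2$. Let $\mathcal R$ be the set of residues modulo 2 taken by $g_1$ and $1-g_2$.

For any $\chi:\mathcal R\to\mathbb R$, the function $\chi(g_1)-\chi(1-g_2)$ vanishes on the tight points and lies in the span of the active stumps and the constants. By Lemma 2.1(a), such functions form a space of dimension at most one. The function is identically zero only for constant $\chi$. Hence $|\mathcal R|\le2$.

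Among three consecutive values of $g_j$ in a monotone piece, two are therefore congruent modulo 2. So two consecutive jumps have total height at least 2. All jumps together have height $2/\rho\le2/\beta$, which allows at most $1/\beta$ disjoint pairs. At most one jump per piece is unpaired, and there are at most $2/\beta+2$ pieces. ∎

The order $1/\beta$ is attained. If the labels change sign an odd number $R$ of times along a single feature, the hard margin is $1/R$ and $R$ stumps are needed.

## 3. Level Sets of Additive Functions

The tight points lie on the level sets $f=\pm\rho$. We therefore study how many random points can lie near such a set.

**Definition 3.1.** Let $\mathcal A_r$ be the class of bounded functions $g=\sum_jg_j$ on $(0,1)^p$ in which each $g_j$ consists of at most $r$ monotone pieces. Divide each axis into $m$ equal intervals. For a cell $Q$ of the resulting grid, let $\underline g(Q)$ and $\overline g(Q)$ be the infimum and supremum of $g$ on $Q$. The *band* $B_m(g)$ is the union of the cells with

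$$\underline g(Q)\le0\le\overline g(Q)\quad\text{and}\quad\underline g(Q)<\overline g(Q).$$

Every zero of $g$ lies in the band or in a cell where $g$ is constant. Bands are nested: $B_{2m}(g)\subseteq B_m(g)$.

**Lemma 3.1.** *For $g\in\mathcal A_r$, the volume of $B_m(g)$ is at most $3pr/m$.*

*Proof.* For a cell $Q$ of the band, pass from $\underline g(Q)$ to $\overline g(Q)$ by replacing $\inf g_j$ with $\sup g_j$, one coordinate at a time. Some step $j$ has positive length and contains 0.

Fix $j$ and the intervals of the other coordinates. The interval $I$ of coordinate $j$ must then satisfy $\inf_Ig_j\le v\le\sup_Ig_j$ and $\inf_Ig_j<\sup_Ig_j$ for a fixed number $v$. At most two intervals inside a monotone piece can do so, and fewer than $r$ intervals are not inside a piece. The band thus has at most $3rp\,m^{p-1}$ cells. ∎

A direct count of the bands would lose a logarithm in the next theorem. We avoid this by using the nesting.

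**Theorem 3.1.** *Draw $\ell$ independent points from a density at most $\Lambda$ on $(0,1)^p$. Let $m_r$ be the largest power of two with $m_r^2\le\Lambda r\ell$. With probability at least $1-e^{-\sqrt\ell}$, for all $r$ and all $g\in\mathcal A_r$, the band $B_{m_r}(g)$ contains at most $Cp\sqrt{\Lambda r\ell}$ of the points. Here $C$ is absolute.*

*Proof.* Fix $r$ and put $A=\Lambda r\ell$. Let $N(B)$ count the points in $B$. Set $Z_s=\max_gN(B_{2^s}(g))$, $Z_{-1}=\ell$ and $\zeta_s=\mathbb EZ_s$. Primes refer to an independent second sample. By Lemma 3.1 and Jensen's inequality,

$$\zeta_s\le 6pA2^{-s}+\mathbb E\max_B\,[N(B)-2N'(B)],$$

where $B$ ranges over the bands of the grid $2^s$.

Swap corresponding points of the two samples independently at random. Since $e^{1/3}+e^{-2/3}\le2$, each fixed $B$ satisfies $\mathbb E\exp([N(B)-2N'(B)]/3)\le1$ over the swaps. The last term above is therefore at most $3\,\mathbb E\ln T$, where $T$ is the number of traces of the bands on the double sample.

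We bound $T$ by the following fact (Sauer, 1972; Dudley, 1978). As $\psi$ ranges over a $d$-dimensional space of functions, the sets $\{\psi<0\}$ have at most $\sum_{i\le d}\binom ni$ traces on $n$ points. This number is at most $\exp(2d^{2/3}n^{1/3})$, by the bounds $(en/d)^d$ for $n\ge d$ and $2^n$ for $n<d$.

On the grid $2^i$, the functions $\underline g$ and $\overline g$ lie in a space of dimension at most $p2^i$. The band is determined by the four sets $\{\pm\underline g<0\}$ and $\{\pm\overline g<0\}$. Moreover, its trace is a subset of the trace of the preceding band, which has at most $Z_{i-1}+Z'_{i-1}$ points. Multiplying the numbers of choices over $i$ and applying Jensen's inequality gives

$$\zeta_s\le6pA2^{-s}+24\sum_{i=0}^s(p2^i)^{2/3}(2\zeta_{i-1})^{1/3}.$$

We claim that $\zeta_s\le KpA2^{-s}$ with $K=3000$ whenever $4^s\le A$. This holds for $s=-1$. By induction, the second term is at most

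$$200\,pK^{1/3}(A2^s)^{1/3}\le200K^{1/3}pA2^{-s},$$

and $6+200K^{1/3}\le K$.

For $2^s=m_r$ we obtain $\zeta_s\le t:=2Kp\sqrt A$. The variable $Z_s$ is the size of the largest subsample with a hereditary property. Such variables satisfy

$$\Pr(Z\ge\mathbb EZ+t)\le\exp\big(-t^2/(2\mathbb EZ+2t/3)\big)$$

(Boucheron et al., 2000). Hence $\Pr(Z_s\ge2t)\le\exp(-2000\sqrt{r\ell})$, and it remains to sum over $r$. ∎

**Corollary 3.1.** *Fix $p\ge2$. Among $\ell$ uniform points in $(0,1)^p$, the largest subset lying on a surface $\sum_jg_j(x_j)=0$ with strictly increasing $g_j$ has size $\Theta(\sqrt\ell)$ with probability tending to one.*

*Proof.* We may take the $g_j$ bounded. Their sum is constant on no cell, so Theorem 3.1 gives the upper bound. For the lower bound, take a longest decreasing sequence in the first two coordinates, which has length of order $\sqrt\ell$ (Hammersley, 1972). Set $g_1(x)=x$ and $g_j(x)=\varepsilon x$ for $j\ge3$, and solve for $g_2$ on these points. It is strictly increasing when $\varepsilon$ is small. ∎

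For $p=2$ this is Ulam's problem on monotone subsequences. Additivity is essential in higher dimensions, since the sample contains antichains of size $\Omega(\ell^{1-1/p})$ (see Pittel, 2025).

## 4. Sparsity of Stump Ensembles

**Definition 4.1.** An input distribution $P$ with marginals $P_1,\dots,P_p$ is *$\Lambda$-regular* if $P\le\Lambda\,P_1\otimes\dots\otimes P_p$.

Features may be continuous, discrete or mixed, and independent features have $\Lambda=1$.

Let $T$ apply the quantile function of $P_j$ to each coordinate $j$, and let $\pi$ be the density of $P$ relative to the product measure. We can generate $\mathbf x_i=T(U_i)$, where $U_i$ has density $\pi\circ T\le\Lambda$ on $(0,1)^p$ and uniform marginals. A stump in $\mathbf x$ is also a stump in $U$, and we work in these coordinates throughout the section.

### 4.1. Arbitrary Labels

**Theorem 4.1.** *Draw the inputs independently from a $\Lambda$-regular distribution. With probability at least $1-e^{-\sqrt\ell}$, for every labeling and every $\nu$, every basic optimal solution of value $\beta>0$ has size*

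$$k\le Cp\sqrt{\Lambda\ell/\beta},$$

*where $C$ is absolute.*

*Proof.* By Lemma 2.1(b), $f-\rho$ and $f+\rho$ belong to $\mathcal A_r$ with $r\le2/\beta$. By Lemma 2.1(a), $k$ is the rank of the matrix of active stumps evaluated at tight points. Theorem 3.1 shows that at most $Cp\sqrt{\Lambda r\ell}$ of its rows come from the two bands $B_{m_r}(f\pm\rho)$.

Every other tight point lies in a cell where $f$, and hence each $f_j$, is constant. The active stumps on one feature are linearly independent, so they jump at distinct places. Each of them is therefore constant on such a cell. On these rows, every column is a function of the grid interval of one coordinate, so these rows have rank at most $pm_r\le p\sqrt{\Lambda r\ell}$. ∎

The proof did not use uniform marginals, so any product probability measure may serve in Definition 4.1. In particular, the theorem covers bounded densities on a box.

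It also covers the stabilized LP of Demiriz et al. (2002, Section 8.2), which imposes a minimum cost $u_i\ge D'$ with $0<D'<D$. The only change is that $\rho$ may vanish. The proof of Lemma 2.1(a) then permits the single dependency $\delta=a$, which adds one to the bound.

### 4.2. Noisy Labels

So far we have used dual optimality only to count monotone pieces. When the labels are noisy, the edge of a stump behaves like a random walk in its threshold. Every active threshold must maximize this walk, and only points near the margin can correct its fluctuations. This gives a stronger bound.

**Theorem 4.2.** *Draw the examples independently, with $\Lambda$-regular inputs and $\eta\le\Pr(y=1\mid\mathbf x)\le1-\eta$ for some $\eta>0$. With probability at least $1-1/\ell$, for every $\nu$, every basic optimal solution of value $\beta>0$ has size*

$$k\le C(\ell/\beta^2)^{1/3}(\ln\ell)^{C_0},$$

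*where $C_0$ is absolute and $C$ depends only on $p,\Lambda,\eta$.*

No smoothness of $\Pr(y=1\mid\mathbf x)$ is assumed.

*Proof.* Fix $r\le\ell$. We count the active stumps on feature 1 in solutions with $\lfloor1/\beta\rfloor+1=r$. Let $1/q$ be a power of two within a factor two of $(\ell/r)^{1/3}$, and let $L_0$ be a sufficiently large constant power of two. We may assume $1/q\ge L_0$. Otherwise, and also for $r>\ell$, the bound $k\le\ell$ suffices.

Write $U_i=(t_i,z_i)$ and $f=f_1(t)+G(z)$. Condition on the $t_i$ and sort them increasingly. The pairs $(z_i,y_i)$ remain independent, and each $z_i$ has density at most $\Lambda$.

A *cut* is a position between consecutive points. It is *admissible* if a stump on the original feature 1 splits the sample there, a property that depends only on the $t_i$. It is *active* if an active stump on feature 1 does so.

*Step 1: a short description of the solution.* Call an interval $V$ *narrow* if the set

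$$\Omega(V)=\{z:\ G(z)+v=\pm\rho\text{ for some }v\in V\}$$

has volume at most $q$. Within each monotone piece of $f_1$, group the points into runs with equal values of $f_1$. From left to right, merge as many runs as possible into a *live segment* whose range of values $[v,v']$ is narrow. A run whose single value is not narrow forms a *dead segment* by itself.

The joint range of two consecutive segments in a piece is not narrow. Each $z$ belongs to at most two of the sets $\Omega(V)$ for disjoint intervals $V$. So there are $M\le5r/q$ segments in all. No cut inside a dead segment is active, and the active cuts inside a live segment share the orientation of its piece.

Put the grid $m=\lceil pr/q\rceil$ on the $z$-coordinates. For each live segment, mark a cell $Q$ *uncertain* if $[\underline G(Q)+v,\overline G(Q)+v']$ contains $\rho$ or $-\rho$. Otherwise mark it *high*, *middle* or *low*, according as this interval lies above $\rho$, between $-\rho$ and $\rho$, or below $-\rho$.

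An uncertain cell lies in $\Omega([v,v'])$ or in one of the four bands $B_m(G+v\pm\rho)$ and $B_m(G+v'\pm\rho)$. By Lemma 3.1, the uncertain cells of a segment have volume at most $13q$.

The *sketch* of the solution records the segments, their types and orientations, and the marks. The marks are determined by the signs of $N\le4Mm^{p-1}$ linear forms in $d\le2pm+2M+1$ real parameters, and there are at most $(2N+1)^d$ sign patterns. So all sketches lie in a family, independent of the $(z_i,y_i)$, that obeys the volume bound and has at most $e^\Gamma$ members, where

$$\Gamma=\lceil C(r/q)\ln\ell\rceil .$$

Enlarging $C$ ensures $\Gamma\ge\ell q^2+M+1$. We fix one sketch and take a union bound at the end.

*Step 2: two active cuts require a coincidence.* For a point of a live segment, let $N_i$ indicate that $z_i$ lies in an uncertain cell. Set

$$X_i=\begin{cases}(y_i-1)/2&\text{in a high cell,}\\ (y_i+1)/2&\text{in a low cell,}\\ y_i&\text{otherwise.}\end{cases}$$

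By (3), any optimal solution with this sketch satisfies

$$|u_iy_i/D-X_i|\le N_i.\tag{4}$$

For a cut $c$ inside a live segment of orientation $s$, let $S(c)$ be the sum of $-sX_i$ over the points of the segment to its left.

For a power of two $d$, a *$d$-block* is a nonempty intersection of a dyadic interval of $d$ cuts with the cuts inside one live segment. Write $L=1/(q^2d)$. When $L\ge1$, there are at most $\ell/d+M+1\le L\Gamma$ such blocks. A block is *occupied* if it contains an active cut.

Let $1/q\le d'<d$. Consider two $d'$-blocks $J<J'$ of one $d$-block that contain admissible cuts and are separated by another $d'$-block. Their *span* consists of the points between the first cut of $J$ and the last cut of $J'$. Say that they *tie* if

$$\Big|\max_JS-\max_{J'}S\Big|\le\sum_{i\in\text{span}}N_i,$$

with maxima taken over admissible cuts. This event depends only on the span.

The edge of the stump of orientation $s$ at cut $c$ is a constant minus $2s\sum_{i\le c}u_iy_i$, and active cuts maximize it. By (4), if $J$ and $J'$ are both occupied, they tie.

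Let $n$ be the number of points between $J$ and $J'$. Then $d'\le n\le d$, and the span has at most $3n$ points. Condition on all $z_i$ and on the labels of all other points. The difference of the maxima is then a constant plus a sum of $n$ independent variables. Each takes two values at least 1 apart, both with probability at least $\eta$.

By the Kolmogorov–Rogozin inequality (Rogozin, 1961), such a sum lies in a given interval of length $A$ with probability at most $C(1+A)/\sqrt{\eta n}$. Since $\mathbb EN_i\le13\Lambda q$ and $qn\ge1$,

$$\Pr(J,J'\text{ tie})\le C(1+qn)/\sqrt n\le CL^{-1/2}.\tag{5}$$

*Step 3: descending through the scales.* Start from the scale $d$ with $L=L_0$, where there are at most $L_0\Gamma$ blocks. Pass from $d$ to the least power of two $d'\ge\max(1/q,\,dL^{-1/8})$. Until the scale $1/q$ is reached, each step replaces $L$ by at least $L^{9/8}/2\ge L^{17/16}$. There are thus $O(\ln\ln\ell)$ steps.

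Suppose that at most $K$ of the $d$-blocks are occupied, where $K\ge\Gamma$, but more than $100K$ of the $d'$-blocks are. Within each $d$-block, group the occupied $d'$-blocks into consecutive triples. The outer members of the triples give at least $32K$ tied pairs with disjoint spans.

There are at most $(eL)^K$ choices for the occupied $d$-blocks. These contain at most $KL^{1/4}$ pairs of $d'$-blocks, so there are at most $L^{8K}$ choices of $32K$ pairs. By independence and (5), the probability that any such configuration exists is at most

$$(eL)^K\,L^{8K}\,(CL^{-1/2})^{32K}\le e^{-2\Gamma},$$

provided $L_0$ is large enough. Outside these events, each step multiplies our bound by 100. At the end, at most $K=C\Gamma(\ln\ell)^{O(1)}$ of the $(1/q)$-blocks are occupied.

*Step 4: the finest scale.* By Lemma 2.1(a), a tight point lies between any two active cuts. In a live segment, a tight point has $N_i=1$.

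For a fixed set of at most $K$ finest blocks, the sum of $N_i$ over their interior points has mean at most $13\Lambda K$. By the Chernoff bound, it exceeds $CK\ln\ell$ with probability at most $\ell^{-K}e^{-2\Gamma}$. There are at most $\ell^K$ such sets.

Adding the segment boundaries and a possible constant stump, feature 1 has at most $K+CK\ln\ell+M+1$ active stumps. Since $r/q\le2(\ell r^2)^{1/3}$, this has the required order. A union bound over the sketches, the scales, the features and $r\le\ell$ leaves failure probability at most $1/\ell$. ∎

## 5. Lower Bounds with Three Features

Three features suffice to encode Cauchy's functional equation in the margin constraints. This forces the optimal ensemble to be close to a piecewise linear function, which takes many stumps to approximate.

**Theorem 5.1.** *There are absolute constants $c,C,\Lambda$ and distributions on $\mathbb R^3\times\{-1,1\}$, not depending on $\ell$, for which the following statements hold with probability at least $0.9$. The bounds on $k$ apply to every optimal solution.*

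*(a) For each odd $r$, there is a $\Lambda$-regular distribution with $\beta=1/(r+4)$ and $k\ge c\sqrt{\ell/\beta}$ for all $\nu\le1/8$, whenever $\ell\ge Cr\ln(2r)$.*

*(b) There is a $\Lambda$-regular distribution with label noise $\eta=10^{-3}$ that has $\beta\ge1/6$ and $k\ge c\ell^{1/3}$ for $\nu=1/4$, whenever $\ell\ge C$.*

*(c) There is a distribution that is not regular and has $\beta=1/5$ and $k\ge c\ell$ for all $\nu\le1/8$, whenever $\ell\ge C$.*

### 5.1. Anchor Points

Let $r$ be odd, and let $\varphi(x_1)$ be the distance from $x_1$ to the nearest even integer. On $[0,r]\times[-1,1]^2$ define

$$F(\mathbf x)=2(\varphi(x_1)+x_2+x_3)-1 .$$

The three axes contain $R=r+4$ *ramps* $[n,n+1)$ with integer $n$. A stump whose threshold lies on a ramp is *aligned* if its orientation is the sign of the slope of $F$ there, and *reversed* otherwise.

Let $\mathcal K$ be the convex set of functions obtained by adding one probability mixture of aligned stumps from each ramp. Uniform mixtures give $F$. On a finite sample, each member of $\mathcal K$ agrees with a finite ensemble of total weight $R$.

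For $g\in\mathcal K$, the difference $w=g-F$ equals $w_1+w_2+w_3$, where each $w_j$ vanishes at the integers. Put

$$\|w\|=\frac1r\int_0^r|w_1|+\int_{-1}^1|w_2|+\int_{-1}^1|w_3|.$$

Identify a ramp with $[0,1)$, and let $\theta(v)$ be the quantile function of its thresholds. The $L_1$ distance between distribution functions equals that between quantile functions, so

$$\int_{\text{ramp}}|w_j|=2\int_0^1|\theta(v)-v|\,dv.\tag{6}$$

If the ramp carries $n$ stumps, this is at least $1/(2n)$. Summing over the ramps of feature 1 and using convexity, we see that an ensemble in $\mathcal K$ has size

$$k\ge r/(2\|w\|).\tag{7}$$

For each ramp, choose two integer points that differ only by crossing it and have $F=1$ and $F=-1$. Use points $(x_1,0,0)$ for feature 1. For feature 2, use $(0,x_2,0)$ on $[0,1]$ and $(1,x_2,0)$ on $[-1,0]$, and treat feature 3 likewise. Label these points by $F$. This gives a list of $2R$ *anchors*, in which no point occurs more than four times. Let $\alpha$ be the uniform distribution on the list.

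Write $\xi_g=(1-yg(\mathbf x))_+$. Consider an unnormalized ensemble $g$ of total weight $W=W_{\rm al}+W_{\rm rev}+W_{\rm out}$, split among aligned stumps, reversed stumps and all others. Since $\frac12\sum_{\rm anchors}yg=W_{\rm al}-W_{\rm rev}$, we have

$$\Delta(g):=W-R+\sum_{\rm anchors}\xi_g=W_{\rm out}+2W_{\rm rev}+\frac12\sum_{\rm anchors}|1-yg|\ \ge0.\tag{8}$$

On each ramp, the aligned weight minus the reversed weight is the average of $yg$ over its two anchors. So deleting the stumps that are not aligned, and resetting the aligned weight on each ramp to 1, changes the weights by at most $\Delta(g)$ in total. It yields $g'\in\mathcal K$ with $|g-g'|\le\Delta(g)$ everywhere.

**Lemma 5.1.** *Suppose the sample contains disjoint sets of at least $\nu\ell/R$ copies of each anchor. Let $n'$ be the number of examples that are not correctly labeled anchors. Let $g=f/\rho$ come from an optimal solution.*

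*(a) If $y_iF(\mathbf x_i)\ge1$ for all $i$, then $\beta=1/R$, $g\in\mathcal K$, and $\xi_g$ vanishes on the sample.*

*(b) If $Dn'<\beta$, then $g\in\mathcal K$ and $\sum_i\xi_g\le\sum_i\xi_F$.*

*Proof.* Dividing any ensemble by its weight $W$ and taking $\rho=1/W$ gives a feasible point of (1). Therefore

$$\Phi(g):=\beta W+D\sum_i\xi_g(\mathbf x_i,y_i)\ge1\tag{9}$$

for every ensemble, with equality for the optimal one. Combining this equality with (8) and the assumed number of copies gives

$$(1/R-\beta)W\ge\Delta(g)/R+D\sum\nolimits'\xi_g,$$

where the last sum runs over the $n'$ other examples. In particular $\beta\le1/R$.

In case (a), $F/R$ has margin $1/R$. So $\beta=1/R$ and both terms on the right vanish.

In case (b), we have $0\ge\Phi(g)-\Phi(g')\ge(\beta-Dn')\Delta(g)$, so $\Delta(g)=0$. The last assertion is then $\Phi(g)\le\Phi(F)$. ∎

### 5.2. Test Points

Draw $x_1$ uniformly from $[0,r]$ and $b$ uniformly from $[0,1]$, and write $\varphi=\varphi(x_1)$. Choose one of the following eight *tests* uniformly.

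| $y$ | Four choices of $(x_2,x_3)$ |
|---|---|
| $+1$ | $(b,\,1-\varphi-b)$, $\ (-\varphi,\,1)$, $\ (0,\,1-\varphi)$, $\ (1,\,-\varphi)$ |
| $-1$ | $(b-1,\,1-\varphi-b)$, $\ (1-\varphi,\,-1)$, $\ (-1,\,1-\varphi)$, $\ (0,\,-\varphi)$ |

Call the resulting distribution $\mu_0$. On its support $yF=1$.

To obtain $\mu_t$ for $0<t\le1$, also draw $\tau$ uniformly from $[0,t]$. Keep $x_2,x_3$ fixed and move $x_1$ along its ramp so that $\varphi$ changes by $y\tau$, stopping if the end of the ramp is reached. Then $yF\ge1$, and $\mu_1\ge t\mu_t$.

**Lemma 5.2.** *There is an absolute $c_0>0$ such that $\mathbb E_{\mu_t}\xi_g\ge c_0\|w\|-2t$ for all $g\in\mathcal K$ and $0\le t\le1$.*

*Proof.* Moving $x_1$ changes $g$ by at most $2t$ on average, so it suffices to treat $t=0$. Off the integers, each coordinate has the same distribution for both labels. Hence $\mathbb E[yw]=0$ and

$$\mathbb E\,\xi_g=\mathbb E(-yw)_+=\tfrac12\mathbb E|w|.$$

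Write $\approx$ for equality up to an error of $L_1$ norm $O(\mathbb E|w|)$. Each test gives $w\approx0$. The tests not involving $b$ show that

$$w_2(-\varphi)\approx w_2(1-\varphi)\approx w_3(-\varphi)\approx w_3(1-\varphi)\approx-w_1(x_1).\tag{10}$$

Since $1-\varphi-b$ has density at most 1, (10) lets us reduce it modulo 1 in the first test:

$$w_1(x_1)+w_2(b)+w_3\big((1-\varphi-b)\bmod1\big)\approx0 .$$

Averaging over $b$ and using (10) gives

$$w_1(x_1)\approx-\int_0^1w_2-\int_0^1w_3\approx2\,\mathbb Ew_1 .$$

Averaging over $x_1$ now gives $\mathbb Ew_1\approx0$. Thus $w_1\approx0$, and (10) yields $\|w\|=O(\mathbb E|w|)$. ∎

**Lemma 5.3.** *Let $Q$ be a distribution of examples whose three coordinates have densities at most $1/r$, $1$ and $1$ off the integers. Let $Q_n$ be the empirical distribution of $n$ independent draws. For $\varepsilon\ge r/n$,*

$$\mathbb E\sup_{g\in\mathcal K,\ \|w\|\le\varepsilon}|(Q_n-Q)(\xi_g-\xi_F)|\le C\sqrt{\varepsilon r/n}.$$

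*Proof.* At each example, $\xi_g-\xi_F$ is a 1-Lipschitz function of $w$ that vanishes at 0. By symmetrization and contraction (Ledoux & Talagrand, 1991), the left side is at most $\frac4n\mathbb E\sup|\sum_i\sigma_iw(\mathbf x_i)|$ for independent random signs $\sigma_i$.

Fix $0<\lambda\le1$, a ramp with density bound $\kappa$, and a point $v$ on it. Let $I$ range over the subintervals of the open ramp with one endpoint at $v$. Let $S(I)$ be the sum of the $\sigma_i$ over the points whose coordinate lies in $I$.

Let $M(s)$ be the supremum of $|S(I)|$ over $n\kappa|I|\le s$. Doob's maximal inequality, applied conditionally on the points, gives $\mathbb EM(s)^4\le Cs^2$ for $s\ge1$. Using $(M-A)_+\le M^4/A^3$, we get

$$\mathbb E\sup_I\big(|S(I)|-\lambda n\kappa|I|\big)\le\mathbb EM(\lambda^{-2})+\sum_{i\ge0}\mathbb E\big(M(2^{i+1}\lambda^{-2})-2^i/\lambda\big)_+\le C/\lambda .$$

On a ramp, $w_j$ is the integral over $v$ of $\pm2$ times the indicator of the interval between $v$ and $\theta(v)$. Integrating over $v$, summing over the ramps and using (6) gives

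$$\mathbb E\sup\Big|\sum_i\sigma_iw(\mathbf x_i)\Big|\le\lambda n\varepsilon+Cr/\lambda.$$

Take $\lambda=\sqrt{r/(n\varepsilon)}$. ∎

### 5.3. Proof of Theorem 5.1

*(a)* Use the distribution $(\alpha+\mu_1)/2$, and put $t=\sqrt{r/\ell}$. By Chernoff bounds, with probability at least $0.95$, Lemma 5.1(a) applies and $n\ge t\ell/4$ examples are drawn from $\mu_1$ with $\tau\le t$. Given $n$, these examples are independent draws from $\mu_t$, and $r/n\le4t$.

Suppose an optimal $g$ has $\|w\|\ge Kt$, where $K\ge4$. By convexity, the segment from $g$ to $F$ contains a member of $\mathcal K$ with $\|w\|=Kt$ and zero loss on the sample. By Lemma 5.2, the supremum in Lemma 5.3 with $\varepsilon=Kt$ is then at least $(c_0K-2)t$. Its expectation is at most $C\sqrt K\,t$.

For a large constant $K$, Markov's inequality bounds the probability of this event by $0.05$. Otherwise (7) gives $k\ge\sqrt{r\ell}/(2K)$.

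*(c)* Take $r=1$ and $(\alpha+\mu_0)/2$. Repeat the argument with $t=0$, $n\ge\ell/4$ and $\varepsilon=K/\ell$.

*(b)* Take $r=1$. Define $\mu'$ by choosing $y$ and $x_1$ uniformly, moving $x_1$ as in $\mu_1$ but in the opposite direction, and setting $x_2=x_3=y$. Let

$$P^0=(1-\eta)\alpha+\tfrac\eta2(\mu_1+\mu').$$

Under $P^0$ we have $yF\ge1$. Off the integers, the two labels again give each coordinate the same distribution, so $\mathbb E_{P^0}[yw]=0$ for $g\in\mathcal K$. Obtain $P$ by flipping each label with probability $\eta$.

For large $\ell$, with probability at least $0.95$, the anchors have enough copies and $n'\le0.003\ell$. Then $Dn'\le0.012$. Since $|F|\le5$, applying (9) to $F$ gives $5\beta+6Dn'\ge1$. So $\beta\ge1/6$, and Lemma 5.1(b) applies.

An example whose label $y$ has been flipped contributes $(1+yg)_+-(1+yF)\ge yw$ to $\xi_g-\xi_F$. For $\|w\|=\varepsilon$ small, Lemma 5.2 with $t=c_0\varepsilon/4$ therefore gives

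$$\mathbb E_P(\xi_g-\xi_F)\ge(1-\eta)\,\mathbb E_{P^0}\xi_g\ge(1-\eta)\tfrac\eta2\,t(c_0\varepsilon-2t)\ge c\varepsilon^2 .$$

If an optimal $g$ has $\|w\|\ge\varepsilon$, convexity gives a member of $\mathcal K$ with $\|w\|=\varepsilon$ whose sample loss is at most that of $F$. The supremum in Lemma 5.3 is then at least $c\varepsilon^2$, while its expectation is at most $C\sqrt{\varepsilon/\ell}$. For $\varepsilon=K\ell^{-1/3}$ and $K$ large, this has probability at most $0.05$. Now apply (7).

*Regularity in (a) and (b).* On each axis, let $\lambda_j$ be Lebesgue measure plus counting measure on the integers, divided by $r$ when $j=1$. Each marginal is at least $c\lambda_j$. Indeed, under $\mu_1$ the first coordinate has density $1/(2r)$ off the integers, and the other two have uniform components on both ramps. The anchors and tests supply the atoms.

For each test and ramp, the non-integer coordinates are a unimodular affine image of equally many of the variables $\varphi,b,\tau$. This holds whether or not $x_1$ stops at the end of its ramp. The anchors and $\mu'$ are plainly bounded by $C\lambda_1\otimes\lambda_2\otimes\lambda_3$, and hence so is the whole input distribution. The two bounds together give an absolute $\Lambda$. ∎

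## 6. Trees of Depth Two

A second split lets a tree switch between two good stumps according to an irrelevant feature. The LP can use this freedom to raise the margin of each training point separately.

**Theorem 6.1.** *Let the input be $(b_1,b_2,b_3,t)$, with independent uniform signs $b_j$ and an independent uniform $t\in[0,1]$. Let $y$ be the majority of the signs, and let $H$ consist of all decision trees of depth at most two. For each fixed $\nu<3/4$ there is $c_\nu>0$ such that, with probability tending to one, $\beta>1/3$ and every optimal solution has size at least $c_\nu\ell$.*

*Proof.* The ensemble $(b_1+b_2+b_3)/3$ has margin 1 on unanimous points and $1/3$ on the others. For a point $i$ that is not unanimous, let $b_j$ be its minority sign and $b_{j'}$ another sign. Choose $\theta<t_i<\theta'$ so that $(\theta,\theta']$ contains no other sample value of $t$. Consider the trees

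- $b_j$ if $t\le\theta$, and $b_{j'}$ otherwise;
- $b_{j'}$ if $t\le\theta'$, and $b_j$ otherwise.

Their sum equals $2b_{j'}$ at point $i$ and $b_j+b_{j'}$ at every other sample point. Move weight $1/(3\ell)$ from each of $b_j$ and $b_{j'}$ to these two trees. This raises the margin of point $i$ by $2/(3\ell)$ and changes no other margin. Doing so for every such point shows that $\beta>1/3$.

Next, sort the sample by $t$ and cut it into blocks of a fixed length $L$. Within each block, form as many disjoint sextuples as possible, each containing the six non-unanimous sign patterns. The expected fraction of a block covered by sextuples tends to $3/4$ as $L$ grows. So for suitable $L$ and $c>0$, the sextuples cover at least $(\nu+c)\ell$ points with probability tending to one.

A tree with no $t$-threshold inside a block acts there as a depth-two tree on the signs. It classifies at most four points of a sextuple correctly, because each side of a split on a sign contains three points that no single further split classifies correctly.

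An ensemble of $k\le c\ell/(3L)$ trees has thresholds inside at most $3k$ blocks. The sextuples of the remaining blocks contain at least $\nu\ell$ points, so the uniform distribution $u$ on them satisfies $u_i\le D$. Every tree of the ensemble has edge at most $1/3$ under $u$. Therefore

$$\rho-D\sum_i\xi_i\le\sum_iu_iy_if(\mathbf x_i)\le1/3<\beta,$$

and the ensemble is not optimal. ∎

## 7. Discussion and Extensions

On regular inputs, the optimal ensembles of LPBoost with stumps are far smaller than the extreme point bound suggests. For a fixed positive optimal value, the worst-case growth exponent is $0$ with two features. With three or more, it is $1/3$ for noisy labels and $1/2$ for arbitrary labels. This sparsity depends on the additive structure of stumps. With depth-two trees, exact optimization can produce a linear number of trees on a problem that three stumps classify perfectly.

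Several gaps remain. We have not shown that the factor $p$ in Theorem 4.1 is necessary, and the constants are too large to explain ensemble sizes on a few hundred examples. For noisy labels, the bounds differ by a power of $\ln\ell$, and the lower bound is proved only for constant $\beta$. Finally, our results concern the final ensemble and do not limit the number of columns generated on the way to it.
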